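# A Short Proof of the Noise Criterion for Convergence Rates of Linear Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give a short, self-contained proof of the rate theorem of Chong, Wang, and Kulkarni, with a necessary correction. Consider the algorithm $x_{n+1}=x_n-a_n(A_nx_n-b_n)+a_ne_n$ in a Banach space, with positive step sizes that tend to zero and are not summable. Let $\{\rho_n\}$ be positive and nonincreasing. Suppose that the weighted averages of $A_n$ and of $(\rho_n-\rho_{n+1})/(a_n\rho_n)$ converge to $A$ and $c$, that those of $\|A_n\|$ are bounded, and that the spectrum of $A-cI$ lies in the open right half-plane. With $x^*=A^{-1}b$, we prove that $x_n-x^*=o(\rho_n)$ if and only if $\{(e_n+b_n-A_nx^*)/\rho_n\}$ satisfies any of five equivalent noise conditions. The proof uses one change of variables and one elementary lemma, and invokes no convergence theorem for stochastic approximation. The published criterion, which involves $\{e_n/\rho_n\}$ alone, is false in general. Under the published hypotheses, it is valid exactly when $\{(A_n-A)x^*/\rho_n\}$ satisfies the noise conditions.**

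***Index Terms*—Averaging, convergence rate, linear stochastic approximation, noise conditions.**

## I. Introduction

Let $\mathcal X$ be a real Banach space, $A$ a bounded linear operator on $\mathcal X$, and $b\in\mathcal X$. The solution $x^*$ of $Ax=b$ can be estimated by the recursion

$$x_{n+1}=x_n-a_nA_nx_n+a_nb_n+a_ne_n. \tag{1}$$

Here the bounded operators $A_n$ and the vectors $b_n$ are observations of $A$ and $b$, $a_n$ is a step size, and $e_n$ is noise. All of these are treated as individual sequences. Given a rate $\{\rho_n\}$, the question is which noise sequences lead to $x_n-x^*=o(\rho_n)$.

For Hilbert spaces, Chong, Wang, and Kulkarni [4, Th. 2] state the following answer. Under assumptions recalled in Section III, the rate is attained if and only if $\{e_n/\rho_n\}$ is *small*, meaning that certain weighted averages of it tend to zero.

That statement cannot be proved as printed, because both implications can fail (Section IV-A). In its proof, the term $(A-A_n)x^*$ loses a factor $\rho_n^{-1}$ when the error is rescaled. The sequence that has to be small is

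$$u_n=\frac{e_n+b_n-A_nx^*}{\rho_n}. \tag{2}$$

Our main result (Theorem 1) proves this criterion under hypotheses weaker than those of [4]. It also gives the printed criterion for every choice of step sizes, rate, and coefficients, among those allowed in [4], for which that criterion is true.

The argument in [4] is a reduction. Rescaling changes the step sizes, so it needs a bounded variation hypothesis and a lemma from [11] that compares smallness for two step size sequences. The main difficulty, convergence with varying operators $A_n$, is then passed to theorems in [10] and [11]. That convergence problem was studied earlier in Banach spaces by Walk and Zsidó [9].

Later, Tadić [7] obtained rates for nonsymmetric matrices and general step sizes. Kouritzin and Sadeghi [5] proved a sufficient condition and a partial converse for symmetric positive semidefinite matrices, with step sizes and rates that are powers of $n$. They too reduce the rate problem to a separate convergence result. Their condition already involves the residual at $x^*$, so the form of (2) is not new. Our descriptions of [7] and [9]–[11] rely on the accounts in [4] and [5].

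The proof below is direct. We subtract the averaged noise from the rescaled error and multiply by an operator close to the identity. This replaces the varying operators by a constant one, and a single lemma then gives both implications. The step sizes are never changed, no product of the operators $I-a_nA_n$ is estimated, and boundedness and convergence come from the same estimate. The only result needed beyond elementary analysis is the spectral radius formula.

The individual devices are known. Rescaling by $\rho_n$ is taken from [4]. Subtracting averaged noise and comparing with a running maximum both appear in Tsitsiklis [8]. For recent uses of the former, see Bravo and Cominetti [2] and Chandak [3]. Near-identity transformations belong to the classical method of averaging. See Bai, Fu, and Sastry [1] for discrete time, and Kushner and Yin [6] for the related perturbed state method. Our contribution is to combine these devices into a short proof that needs the norms $\|A_n\|$ to be bounded only on average.

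## II. Background: Small Sequences

We keep the labels of [4]. The step sizes always satisfy the following.

A1) $0<a_n<1$, $a_n\to0$, and $\sum_n a_n=\infty$.

The normalization $a_n<1$, also made in [4], amounts to discarding finitely many steps.

### A. Noise Conditions

For a sequence $\{g_n\}$ of scalars, vectors, or operators, define its *averages* by

$$\bar g_1=0,\qquad \bar g_{n+1}=\bar g_n+a_n(g_n-\bar g_n). \tag{3}$$

*Definition 1:* The sequence $\{g_n\}$ is *small* if $\bar g_n\to0$ in norm.

To compare with [4], put $\pi_n=\prod_{k=2}^n(1-a_k)^{-1}$ and $\gamma_n=a_n\pi_n$. Induction gives $\sum_{k\le n}\gamma_kg_k=\pi_n\bar g_{n+1}$ and $\sum_{k\le n}\gamma_k=\pi_n-1+a_1$. Since $\pi_n\to\infty$,

$$\bar g_{n+1}=(1+o(1))\,\frac{\sum_{k\le n}\gamma_kg_k}{\sum_{k\le n}\gamma_k}. \tag{4}$$

The fraction is the weighted average used in [4]. Thus the two kinds of average have the same limits and are bounded together.

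Small sequences form a vector space. By (4), it contains every sequence tending to zero and no nonzero constant sequence. By (3), every small sequence satisfies $a_ng_n\to0$.

For a finite interval $J$ of positive integers, write $S(J)=\sum_{k\in J}a_kg_k$ and $\tau(J)=\sum_{k\in J}a_k$. Set

$$\omega(T)=\limsup_{n\to\infty}\ \max\{\|S(J)\|:\ \min J=n,\ \tau(J)\le T\}.$$

The five noise conditions of [4] are as follows.

N1) (Kushner–Clark) $\omega(T)=0$ for some $T>0$.

N2) (Chen) $\omega(T)/T\to0$ as $T\downarrow0$.

N3) (Kulkarni–Horn) For all $\alpha,\beta>0$ and every sequence of disjoint intervals $J_k$, eventually $\|S(J_k)\|<\alpha\tau(J_k)+\beta$.

N4) (Decomposition) $g_n=g_n'+g_n''$, where $g_n'\to0$ and $\sum_n a_ng_n''$ converges.

N5) (Weighted averaging) $\{g_n\}$ is small.

### B. Equivalence of the Conditions

Section III uses only N5). The following result of [10] and [11] allows any of the other four in its place. We include a proof so that no form of the main theorem depends on those papers.

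*Proposition 1:* Under A1), conditions N1)–N5) are equivalent.

*Proof:* N5) ⇒ N4). Take $g_n'=\bar g_n$. By (3), $\sum_{k\le n}a_kg_k''=\bar g_{n+1}\to0$.

N4) ⇒ N3). We have $\|S(J)\|\le\tau(J)\max_{n\in J}\|g_n'\|+\|\sum_{n\in J}a_ng_n''\|$. Both the maximum and the last term tend to zero as $\min J\to\infty$.

N3) ⇒ N1). If $\omega(1)>2\delta>0$, there are infinitely many disjoint intervals with $\tau\le1$ and $\|S\|>2\delta$. This contradicts N3) with $\alpha=\beta=\delta$.

N1) ⇒ N2). The function $\omega$ is nondecreasing, so it vanishes near zero. The upper limit defining it is then a limit, which is how N2) is written in [4].

N2) ⇒ N5). Given $\epsilon>0$, choose $T\le1$ with $\omega(T)<\epsilon T$. Consider an interval $[n,p]$ with $\tau([n,p])\le T$. By (3),

$$\bar g_{p+1}=w_{n-1}\bar g_n+\sum_{k=n}^pw_ka_kg_k,\qquad w_k=\prod_{j=k+1}^p(1-a_j).$$

The weights increase to $w_p=1$, so the sum is a convex combination of the vectors $S([k,p])$, $n\le k\le p$. Hence, for large $n$,

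$$\|\bar g_{p+1}\|\le \exp\bigl(-\tau([n,p])\bigr)\|\bar g_n\|+\epsilon T. \tag{5}$$

Cut a tail of the integers into consecutive intervals with $T/2\le\tau\le T$. Along their left endpoints, (5) gives $\limsup\|\bar g_n\|\le\epsilon T/(1-\exp(-T/2))\le4\epsilon$. Applying (5) within each interval gives $\limsup\|\bar g_n\|\le5\epsilon$ along all integers. ■

## III. Convergence Rates

Let $\{\rho_n\}$ be positive and nonincreasing, and put

$$c_n=\frac{\rho_n-\rho_{n+1}}{a_n\rho_n}\ge0.$$

We consider two assumptions involving the rate.

G1) $\{(b_n-b)/\rho_n\}$ is small.

G2) $\{c_n-c\}$ is small for some $c\in\mathbb R$.

In [4, Th. 2] these two sequences are required to tend to zero. The weaker forms above are those of the remarks following that theorem. We do not need assumption G3) of [4], which says that $\{\rho_{n+1}/\rho_n\}$ and its reciprocal have bounded variation.

The assumptions on the operators are those of [4].

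B1) $\{A_n-A\}$ is small in operator norm.

B2) The averages of $\{\|A_n\|\}$ are bounded.

B3) The spectrum of $A-cI$ lies in the open right half-plane.

Spectra refer to the complexification. Since $c$ is the limit of $\bar c_n$, it is nonnegative. Thus B3) implies the spectral condition on $A$ that [4] includes in B1), and $x^*=A^{-1}b$ is well defined.

*Theorem 1:* Assume A1), B1)–B3), and G2). Let $\{x_n\}$ satisfy (1), with any initial point.

1) We have $x_n-x^*=o(\rho_n)$ if and only if the sequence $\{u_n\}$ in (2) is small.

2) Assume also G1). The criterion of [4], that $x_n-x^*=o(\rho_n)$ if and only if $\{e_n/\rho_n\}$ is small, holds for all noise sequences exactly when

$$\{(A_n-A)x^*/\rho_n\}\ \text{is small}. \tag{6}$$

The plan is to bring each implication of part 1) to a recursion with a constant operator and a remainder that is negligible on average. The following lemma handles such recursions.

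*Lemma 1:* Assume A1). Let $B$ be a bounded operator with spectrum in the open right half-plane. Let $\mu_n\ge1$ have bounded averages, and let $M_n>0$ be nondecreasing. If

$$q_{n+1}=(I-a_nB)q_n+o(a_n\mu_nM_{n+1}),$$

then $q_n=o(M_n)$.

*Proof:* We begin with a standard change of norm. The spectrum of $B$ is compact, so for some small $s>0$ the spectral radius of $I-sB$ is less than some $r<1$. By the spectral radius formula,

$$|x|=\sup_{k\ge0}r^{-k}\|(I-sB)^kx\|$$

is an equivalent norm, in which $|I-sB|\le r$. For $0<a\le s$, the identity $I-aB=(1-a/s)I+(a/s)(I-sB)$ gives $|I-aB|\le1-\lambda a$, where $\lambda=(1-r)/s$.

Put $t_n=|q_n|/M_n$ and $H=\sup_n\bar\mu_n$, and fix $\epsilon>0$. For large $n$, the hypothesis and (3) give

$$t_{n+1}\le(1-\lambda a_n)t_n+\epsilon a_n\mu_n\le(1-\lambda a_n)t_n+\epsilon(\bar\mu_{n+1}-\bar\mu_n+a_nH).$$

Since $\bar\mu_n\ge0$, the numbers $d_n=t_n-\epsilon\bar\mu_n-\epsilon H/\lambda$ therefore satisfy $d_{n+1}\le(1-\lambda a_n)d_n$ for large $n$. By A1), $\limsup d_n\le0$. Hence $\limsup t_n\le\epsilon H(1+1/\lambda)$, and $\epsilon$ is arbitrary. ■

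*Proof of Theorem 1:* Let $z_n=(x_n-x^*)/\rho_n$. Since $\rho_{n+1}/\rho_n=1-a_nc_n$, the recursion (1) becomes

$$z_{n+1}-z_n=a_n(u_n-A_nz_n+c_nz_{n+1}). \tag{7}$$

By (3), the sequence $v_n=z_n-\bar u_n$ satisfies

$$v_{n+1}-v_n=a_n(\bar u_n-A_nz_n+c_nz_{n+1}). \tag{8}$$

Put $\mu_n=1+\|A_n\|+c_n$. Its averages are bounded by B2) and G2).

*Necessity.* Suppose $z_n\to0$. Substituting $\bar u_n=z_n-v_n$ in (8) gives

$$v_{n+1}=(1-a_n)v_n+o(a_n\mu_n).$$

Lemma 1, with $B=I$ and $M_n=1$, yields $v_n\to0$. Hence $\bar u_n\to0$.

*Sufficiency.* Suppose $\bar u_n\to0$. Put $B=A-cI$ and $D_n=A_n-c_nI-B$. Then $\bar D_n\to0$ by B1) and G2). Define

$$q_n=(I+\bar D_n)v_n,\qquad M_n=1+\max_{k\le n}\|z_k\|.$$

Both $v_n$ and $q_n$ equal $z_n+o(M_n)$. Also $a_nu_n$, $a_nA_n$, and $a_nc_n$ tend to zero, because $\{u_n\}$, $\{A_n-A\}$, and $\{c_n-c\}$ are small. So (7) gives $z_{n+1}-z_n=o(M_{n+1})$. Consequently,

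$$z_n,\ z_{n+1},\ v_n\ \text{ are all }O(M_{n+1})\text{ and all equal }q_n+o(M_{n+1}). \tag{9}$$

Now $q_{n+1}-q_n=(I+\bar D_{n+1})(v_{n+1}-v_n)+(\bar D_{n+1}-\bar D_n)v_n$. By (8) and (3),

$$\begin{aligned}
\frac{q_{n+1}-q_n}{a_n}
&=(I+\bar D_{n+1})(\bar u_n-A_nz_n+c_nz_{n+1})+(D_n-\bar D_n)v_n\\
&=-A_nz_n+c_nz_{n+1}+D_nv_n+o(\mu_nM_{n+1})\\
&=-Bq_n+o(\mu_nM_{n+1}).
\end{aligned}$$

The second line uses $\bar u_n\to0$ and $\bar D_n\to0$. The third uses (9) and the fact that $A_n$, $c_n$, and $D_n$ are $O(\mu_n)$.

Lemma 1 gives $q_n=o(M_n)$, and so $z_n=o(M_n)$. If $M_n$ were unbounded, we would have $M_n=1+\|z_n\|\to\infty$ along a subsequence, contradicting this estimate. Thus $M_n$ is bounded and $z_n\to0$. This proves part 1).

For part 2), use $b=Ax^*$ to write

$$u_n=\frac{e_n}{\rho_n}+\frac{b_n-b}{\rho_n}-\frac{(A_n-A)x^*}{\rho_n}.$$

The middle term is small by G1). If (6) holds, then $\{u_n\}$ is small exactly when $\{e_n/\rho_n\}$ is, and part 1) gives the criterion. If (6) fails, part 1) shows that $e_n=0$ does not give the rate, while $e_n=(A_n-A)x^*$ does. Both implications of the criterion then fail. ■

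*Remark:*

- Condition (6) holds, for instance, if $b=0$ or if $\|A_n-A\|=o(\rho_n)$.
- We did not assume $\rho_n\to0$. Taking $\rho_n=1$ and $c=0$ makes (6) a consequence of B1). Hence the convergence theorem [4, Th. 1], on which the original argument rests, is a special case of Theorem 1.

## IV. Examples

### A. Failure of the Uncorrected Criterion

This example can be checked without Theorem 1. Take $\mathcal X=\mathbb R$ and

$$a_n=\frac1{n+1},\qquad \rho_n=n^{-1/2},\qquad A_n=1+\rho_n,\qquad A=b=b_n=x_1=1.$$

*Proposition 2:* These data satisfy all the hypotheses of [4, Th. 2], but each implication of that theorem fails for some noise sequence.

*Proof:* We have $x^*=1$, $A_n\to A$, $b_n=b$, and $c_n\to1/2<A$. The sequence $\{\rho_{n+1}/\rho_n\}$ and its reciprocal are monotone and bounded, so they have bounded variation. Thus all the hypotheses hold.

If $e_n=\rho_n$, then $x_n=1$ for all $n$. The rate is attained, although $e_n/\rho_n=1$ is not small.

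If $e_n=0$, then $\{e_n/\rho_n\}$ is small. The error $y_n=x_n-1$ satisfies

$$(n+1)y_{n+1}-ny_n=-n^{-1/2}x_n.$$

If $y_n=o(\rho_n)$, then $x_n\to1$, and summation gives $y_n\sim-2\rho_n$. This is a contradiction. ■

### B. Random Noise

*Proposition 3:* Let $\mathcal X$ be a separable Hilbert space. Let $A$, $b$, $a_n$, and $\rho_n$ be deterministic, with A1), G2), B3), and $\sum_n(a_n/\rho_n)^2<\infty$. Suppose that B1) and B2) hold almost surely, and that $\{e_n+b_n-A_nx^*\}$ is a martingale difference sequence with bounded second moments. Then $x_n-x^*=o(\rho_n)$ almost surely.

*Proof:* The martingale $\sum_{k\le n}a_ku_k$ is bounded in $L^2$, so it converges almost surely. Thus $\{u_n\}$ satisfies N4) almost surely. Apply Proposition 1 and Theorem 1. ■

For example, take $a_n=1/(n+1)$ and, for large $n$, $\rho_n=n^{-1/2}(\log n)^\beta$ with $\beta>1/2$. This is the logarithmic rate discussed in [4]. Here $c=1/2$, so B3) requires the spectrum of $A$ to have real part greater than $1/2$.

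## V. Final Remarks

Theorem 1 also gives a local answer to the question raised in [4, Sec. V] about the nonlinear recursion $x_{n+1}=x_n-a_nf(x_n)+a_ne_n$. Assume A1) and G2). Suppose that $f(x^*)=0$, that $f$ has a Fréchet derivative $A$ at $x^*$ satisfying B3), and that $y_n=x_n-x^*$ is already known to tend to zero.

The usual linearization then applies. If $y_n\ne0$, choose a linear functional $\ell_n$ of norm one with $\ell_n(y_n)=\|y_n\|$, and set

$$A_nx=Ax+\ell_n(x)\,\frac{f(x_n)-Ay_n}{\|y_n\|}.$$

If $y_n=0$, set $A_n=A$. Then $A_n\to A$ in norm and $y_{n+1}=y_n-a_nA_ny_n+a_ne_n$. Theorem 1, applied to $\{y_n\}$ with $b_n=b=0$, shows that $x_n-x^*=o(\rho_n)$ if and only if $\{e_n/\rho_n\}$ is small. The convergence $x_n\to x^*$ depends on global properties of $f$ and must be established separately.
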